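# Sharp Risk Inflation in Softmax-Smoothed Quantile Learning of Linear Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit on side effects protects patients only if it holds for the regime they actually receive. The risk-aware quantile method of Lei and Qu (2026) imposes its limits on a softmax relaxation and then prescribes the treatment with the largest score. Its guarantees require a score class with a uniform margin, whereas its numerical studies use a broader linear class. We determine what survives on the full norm-bounded linear class, for approximate global maximizers with known propensities. With $K$ treatments, $T$ stages and strictly feasible constraints, the limiting risk is at most $K^T$ times its tolerance. We prove that this factor is sharp with a single constraint and continuous covariates, however fast the bandwidth vanishes. Sharpness follows from a more general result: along one treatment sequence, an arbitrarily small change in the outcome model steers the fit to within any prescribed accuracy of any nondegenerate softmax rule that exhausts the tolerance. When regularization and optimization errors are negligible at the root-$n$ scale, nearly maximal inflation has probability bounded away from zero even in a model where a linear regime is optimal among all regimes. We also give a sufficient condition for feasibility and a one-sided smoother that restores it.

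## 1 Introduction

### 1.1 Motivation

Intensive treatment sequences often raise both the chance of response and the chance of an adverse event. A dynamic treatment regime (DTR) must then ration them. Lei and Qu (2026) formulate this task as maximizing an outcome quantile subject to bounds on expected side-effect burdens. Their estimator, RQDTR, replaces treatment indicators by softmax probabilities with bandwidth $h$, maximizes a penalized criterion over scores $f$, and reports the argmax rule.

Their Theorem S.3 establishes asymptotic risk feasibility when all scores in the class obey a common margin condition. Their Discussion notes that the numerical work uses a larger linear class. It is natural to expect that letting $h\to0$ bridges this gap. However, the softmax depends only on $f/h$, so scores of order $h$ describe regimes that stay randomized. The optimizer can meet a constraint by randomizing, and the argmax step then removes the randomization. We ask how much risk this can add.

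### 1.2 Literature Review

Quantile-optimal regimes were studied by Wang, Zhou, Song and Sherwood (2018) and Xia, Zhang and Kong (2025). For mean outcomes, Laha et al. (2025) show that suitable smooth nonconcave surrogates are Fisher consistent, including over linear classes that contain the optimal regime. These results involve no risk constraint. Wang, Fu and Zeng (2018) and Liu et al. (2024) handle such constraints with shifted ramp functions, the idea behind our repair.

It is known that relaxing a constraint can be unsafe. Cotter, Narasimhan and Gupta (2019) study the error from making a given stochastic classifier deterministic. Lohaus, Perrot and von Luxburg (2020) show that relaxed fairness constraints can produce unfair classifiers. Montenegro et al. (2025) bound the cost of removing policy noise by a multiple of the noise level, under regularity conditions. In our setting the optimizer chooses that level. Sun (2021) shows that exact feasibility and optimality cannot both hold uniformly, using distributions that approach each other as the sample grows. Our violations persist at a fixed distribution.

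To our knowledge, the worst-case inflation for an optimizer of the softmax criterion has not been determined. The upper bound rests on the elementary fact that the largest softmax probability is at least $1/K$, used for example by Hruza et al. (2026). The difficulty is attaining it at an optimum. In a finite Markov decision process with one constraint, some optimal policy mixes only two deterministic policies (Altman, 1999), and keeping the heavier one costs a factor of at most two. A factor near $K^T$ requires nearly uniform randomization at every stage.

Our main lemma concerns mixtures of logit rules, and its closest antecedent is the identification theorem of Fox et al. (2012). We must allow random intercepts and infinite slopes, for which identification is false in general: a logit rule is a mixture of deterministic linear rules (McFadden, 1974).

### 1.3 Contribution

We obtain three sets of results for approximate global maximizers over the full norm-bounded linear class.

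First, the worst-case inflation is exactly $K^T$, already with one constraint (Theorems 1 and 3). For four treatments and two stages, as in both applications of Lei and Qu, the factor is 16.

Second, we show that the fit can be steered near any nondegenerate softmax rule along a treatment sequence (Theorem 2). This holds for every covariate process with a positive density and at least $K-1$ baseline covariates. With negligible regularization and optimization error, correct specification does not prevent it.

Third, under mild regularity, the estimator remains valid when a well-separated Lagrangian certificate exists, and a one-sided smoother is valid without one (Theorem 4).

Section 2 sets up the problem and Section 3 states the results. Section 4 gives a closed-form example, and Section 5 discusses limitations. All proofs appear in the Supplementary Material below.

## 2 Methodology

### 2.1 Notation and Setup

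We observe $n$ independent copies of $(X_t,A_t,Y_t,Z_t)_{t=1}^T$, with $T\ge1$ and $A_t\in\{1,\dots,K\}$, $K\ge2$. The history $H_t$ is the numerically coded vector of all variables preceding $A_t$. Let $U$ be the cumulative utility. Let $\psi_m=\sum_tZ_t^{(m)}$, with $Z_t^{(m)}\in[0,1]$, be the burden of attribute $m=1,\dots,M$.

**Assumption 1.** Consistency and sequential ignorability hold. The propensities $\pi_t$ are known and bounded below by $\pi_{\min}>0$.

A regime $p$ assigns treatment $a$ at stage $t$ with probability $p_{t,a}(H_t)$. Expectations under it are
$$
E^p\varphi=E\Big[\varphi\prod_{t=1}^T\frac{p_{t,A_t}(H_t)}{\pi_t(A_t\mid H_t)}\Big].\tag{1}
$$
With $\sigma(x)=1/(1+e^{-x})$, put
$$
S(q,p)=E^pI(U>q),\qquad S_\delta(q,p)=E^p\sigma\{(U-q)/\delta\},\qquad B_m(p)=E^p\psi_m .
$$
Hats on $S_\delta$ and $B_m$ denote sample versions of (1). For $\tau\in(0,1)$, let $Q_\tau(p)=\sup\{q:S(q,p)\ge1-\tau\}$.

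### 2.2 The Smoothed Estimator

Let $V_1,\dots,V_K\in\mathbb R^{K-1}$ be the vertices of a centered regular simplex. The class $\mathcal F$ contains all $f=(f_1,\dots,f_T)$ with $f_t$ affine and $\mathbb R^{K-1}$-valued, where each coordinate has absolute intercept and slope norm at most a fixed $C_{\mathcal F}>0$. Let $J(f)$ be the sum of the squared slope norms.

The treatment scores are $s_{t,a}=\langle V_a,f_t(H_t)\rangle$. The *linear regime* $d_f$ selects the largest score, with ties going to the smallest index. The *softmax regime* $p^{f,h}$ has $p_{t,a}\propto\exp(s_{t,a}/h)$. For tolerances $b_m$, the restricted oracle value is
$$
q_\dagger=\sup\{Q_\tau(d_f):f\in\mathcal F,\ B_m(d_f)\le b_m\text{ for all }m\}.
$$

The estimator $(\hat q,\hat f)$ is any measurable point of $[q_L,q_U]\times\mathcal F$ that maximizes, to within $\varepsilon_n$,
$$
\hat{\mathcal L}(q,f)=q-\mu_0\big[1-\tau-\hat S_\delta(q,p^{f,h})\big]_+^2-\sum_{m=1}^M\mu_m\big[\hat B_m(p^{f,h})-\hat b_m\big]_+^2-\lambda J(f).\tag{2}
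$$
For $T=2$ this is the criterion of Lei and Qu, and for other $T$ it uses the product weights of their Section S.7. Write $\hat p=p^{\hat f,h}$ and $\hat d=d_{\hat f}$.

**Assumption 2.** The quantities $h,\delta,\mu_j>0$, $\lambda,\varepsilon_n\ge0$ and $\hat b_m$ may depend on the data. In probability,
$$
h\to0,\qquad \lambda h^2+\varepsilon_n\to0,\qquad \min_j\mu_j\to\infty,\qquad \hat b_m\to b_m,
$$
and $P(\delta\le1)\to1$. For some $c_0>0$, all regimes $p$ and all $\delta\in(0,1]$,
$$
S_\delta(q_L,p)\ge1-\tau+c_0,\qquad S_\delta(q_U-1,p)\le1-\tau-c_0 .
$$

By (1), the last display holds for every sufficiently wide interval. The assumption allows the tuning sequences of their Theorem S.3. It also allows $h=0.2/\log n$ with $\lambda$ cross-validated over a bounded grid.

**Assumption 3.** Some linear regime has $B_m<b_m$ for all $m$.

### 2.3 Models with One Risk Attribute

A *design* specifies the covariate transitions and the propensities, with $Y_t=Z_t=0$ for $t<T$. Let $\Lambda_t$ be the law of $\bar X_t=(X_1,\dots,X_t)$ when treatment 1 is given throughout.

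**Assumption 4.** The law $\Lambda_T$ has an almost everywhere positive Lebesgue density, and $\dim X_1\ge K-1$.

The Gaussian covariate processes in the simulations of Lei and Qu satisfy this condition.

Let $\chi=I(A_1=\dots=A_T=1)$ indicate the intensive sequence, and call $W(p)=E^p\chi$ its *share*. Take $r\in(0,1]$, $\eta\in[0,1/4]$, and a function $G$ of the covariates and treatments with $|G|\le1$. Given the covariates and treatments, draw independently
$$
Z_T\sim\mathrm{Bernoulli}(r\chi),\qquad R\sim\mathrm{Bernoulli}(\tfrac14+\tfrac12\chi+\eta G),\qquad N\sim N(0,1),
$$
and set $U=Y_T=R+N$. Call the resulting law $P_\eta$. Here $M=1$, and we drop the index $m$. Assumption 3 holds for every $b>0$.

With $\Psi_\delta(q)=E\sigma\{(N-q)/\delta\}$ and $v(p)=\tfrac14+\tfrac12W(p)+\eta E^pG$, we have
$$
B(p)=rW(p),\qquad S_\delta(q,p)=\{1-v(p)\}\Psi_\delta(q)+v(p)\Psi_\delta(q-1).\tag{3}
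$$
Every quantile is a continuous, strictly increasing function of the response rate $v(p)$.

In the *homogeneous model* $P_0$, covariates affect neither outcome. If $b=r\beta$ with $0<\beta<1$, every regime with share $\beta$ is optimal among all feasible regimes. One such regime is linear: it thresholds a baseline covariate and then continues with treatment 1. Under $P_\eta$, the loss from restricting to linear regimes therefore vanishes as $\eta\to0$.

The *sequence log-odds* of a softmax regime are the affine functions
$$
\ell_{t,a}(\bar x_t)=\log(p_{t,a}/p_{t,1}),\qquad t\le T,\quad 2\le a\le K,
$$
evaluated with earlier treatments equal to 1 and earlier outcomes equal to 0. They determine the share, written $W(\ell)$. We call $\ell$ *nondegenerate* if the $K-1$ gradients at each stage are linearly independent. Under Assumption 4, this holds on a dense open set of coefficients. Let $\|\cdot\|$ be the Euclidean norm of the coefficients, and let $\hat\ell$ be the sequence log-odds of $\hat p$.

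## 3 Theory

***An Upper Bound on the Inflation.*** The smoothed constraint always gives some protection.

**Theorem 1.** Under Assumptions 1–3, $B_m(\hat d)\le K^Tb_m+o_p(1)$ for every $m$.

***Possible Limits of the Fitted Rule.*** One might hope that optimality rules out the regimes that round badly. Our main result shows that it does not.

**Theorem 2.** Fix a design satisfying Assumptions 1 and 4, $r\in(0,1]$, nondegenerate sequence log-odds $\ell^0$, and $\xi>0$. Let $b=rW(\ell^0)$. There exist $\eta_0\in(0,1/4]$ and a function $G$, infinitely differentiable in the covariates, such that the following hold for every $\tau$ and every estimator satisfying Assumption 2.

(i) For each $\eta\in(0,\eta_0]$, $P_\eta(\|\hat\ell-\ell^0\|<\xi)\to1$. The same holds under every law with the same propensities in some total variation neighborhood of $P_\eta$. The neighborhood may depend on $\eta$ and $[q_L,q_U]$.

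(ii) In the homogeneous model, if also $\lambda h^2+\varepsilon_n=o_p(n^{-1/2})$, then
$$
\liminf_{n\to\infty}P_0(\|\hat\ell-\ell^0\|<\xi)>0 .
$$

The law $P_0$ does not depend on $\ell^0$. Thus, in a single correctly specified model, the fit falls near each nondegenerate rule that exhausts the tolerance with probability bounded away from zero.

The proof rests on Lemma S.4. A nondegenerate softmax rule is a mixture of other rules, but it is never a nontrivial mixture of softmax rules, or their limits, whose overall probabilities of assigning treatment 1 are bounded away from zero. A separating hyperplane then supplies $G$.

***Sharpness.*** Choosing $\ell^0$ nearly constant gives the worst case.

**Theorem 3.** Fix a design satisfying Assumptions 1 and 4, $r\in(0,1]$ and $\beta,\xi\in(0,1)$. Let $b=r\beta$.

(i) If $\beta>K^{-T}$, both conclusions of Theorem 2 hold, for suitable $G$ and $\eta_0$, with the event replaced by $\{B(\hat d)\ge(1-\xi)b/\beta\}$.

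(ii) If $\beta<1/2$, they hold, for suitable $G$ and $\eta_0$, with the event replaced by $\{W(\hat d)\le\xi\}$.

For any $b\in(0,1)$, letting $\beta\downarrow\max(b,K^{-T})$ and $\xi\downarrow0$ in (i) brings the burden arbitrarily close to $\min(K^Tb,1)$. Hence the factor in Theorem 1 cannot be reduced. In (ii), for small $\xi$ and $\eta$, the regime is feasible but forfeits almost all of the quantile gain that the tolerance permits.

For illustration, take $K=4$, $T=2$, and a design in which 7.5% of patients receive the intensive sequence. The default tolerance of Lei and Qu asks for a 15% reduction in burden, so $\beta=0.06375>1/16$. The learned regime can then have more than 13 times the burden of observed practice.

The neighborhood in Theorem 3(i) contains laws with bounded covariates: redraw $X_t$ uniformly from the unit ball whenever its norm exceeds a large constant. For such laws, $\mathcal F$ is finite-dimensional and compact in the supremum norm, and $U$ has a bounded density. With $T=2$ and their tuning, the uniform margin is then the only hypothesis of their feasibility result that fails.

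***When Feasibility Is Recovered.*** Given a linear regime $d^*$, let $\rho(p)=1-E^{d^*}\prod_tp_{t,A_t}(H_t)$ be the probability that $p$ departs from it at some stage.

**Theorem 4.** Suppose Assumptions 1–3 hold, $\delta\to0$ in probability, and $P(U=q_\dagger)=0$. Suppose that for each $q<q_\dagger$ some linear regime has $S(q,d)>1-\tau$ and $B_m(d)<b_m$ for all $m$. Then
$$
B_m(\hat d)\le b_m+o_p(1)\ \text{ for all }m,\qquad S(q_\dagger,\hat d)\ge1-\tau-o_p(1)\tag{4}
$$
in each of the following cases.

(i) There are a feasible linear regime $d^*$ with $Q_\tau(d^*)=q_\dagger$ and multipliers $\alpha_m\ge0$ such that
$$
L(p)=1-\tau-S(q_\dagger,p)+\sum_m\alpha_m\{B_m(p)-b_m\}
$$
satisfies $L(d^*)=0$ and $\inf\{L(d_f):\rho(d_f)\ge\xi\}>0$ for all $\xi>0$. In this case $\rho(\hat d)=o_p(1)$ as well.

(ii) We have $\lambda\to0$ in probability, and (2) is modified to use the weights $p^-$ in $\hat S_\delta$ and $p^+$ in $\hat B_m$, where
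$$
p^\pm_{t,a}=\Big\{1+h^{\pm1}\sum_{j\ne a}e^{(s_{t,j}-s_{t,a})/h}\Big\}^{-1}.
$$

When $M=0$, condition (i) says only that the oracle is a well-separated maximizer of $S(q_\dagger,\cdot)$. Under these conditions, the efficacy-only and utility-based variants of RQDTR need no uniform margin.

## 4 An Explicit Example

The failure also occurs in an ordinary regression model with large effects. Let $T=1$, $K=2$, $X\sim N(0,1)$ and $U=I(A=1)+N$, with $N$ independent standard normal noise. Let the side effect be binary, with
$$
P(Z=1\mid X,A=1)=\sigma(X+1),\qquad P(Z=1\mid X,A=2)=\sigma(X-1).
$$
Giving everyone treatment 1 has burden $\bar b=E\sigma(X+1)\approx0.70$. Giving everyone treatment 2 has burden $1-\bar b$.

**Proposition 1.** Suppose Assumptions 1 and 2 hold, $\delta\to0$ in probability, and $1/2<b<\bar b$. Then, for every $\tau$, $W(\hat d)\to1$ and $B(\hat d)\to\bar b$ in probability. This remains true if the softmax is replaced by $p_1=1-p_2=F\{(s_1-s_2)/h\}$, for any distribution function $F$ whose density is even and strictly decreasing on $[0,\infty)$.

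The estimator thus ignores the constraint in the limit, and probit smoothing does not help. If 80% of the observed patients were randomized to treatment 1, the default tolerance is about $0.525$ and lies in the stated range.

## 5 Discussion

On the full linear class, the risk guarantee of RQDTR weakens by exactly the factor $K^T$. This does not contradict the theorems of Lei and Qu. It shows that their margin condition does more than control smoothing error, because it also stops the optimizer from randomizing. Theorem 4(ii) shows that the obstruction belongs to the estimator and can be removed.

Our results have three limitations. They concern approximate global maximizers with diverging penalties, and do not describe a local search with capped penalties. The function $G$ comes from a separation argument, so we have no useful bound on the sample size needed in Theorem 2(i) or on the probability in Theorem 2(ii). Finally, we ran no simulations, and we do not claim that this mechanism causes the low constraint satisfaction rates in their experiments. Comparing $\hat B_m(\hat d)$ with $\hat B_m(\hat p)$ would reveal it in any given fit.

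## 6 Significance Statement

Some methods for learning treatment strategies check safety on a smoothed strategy and then recommend a deterministic one. We show that, for a recent method applied to linear rules, the recommended strategy can exceed a side-effect limit even with unlimited data. With four options at each of two visits, the excess can approach a factor of sixteen. Under mild conditions, a small change in the smoothing removes the problem in large samples.

# Supplementary Material

## S.1 Preliminary Lemmas and Proof of Theorem 1

The map $u\mapsto(\langle V_a-V_1,u\rangle)_{a\ge2}$ is invertible, so score differences can be prescribed freely up to scale. We use three consequences.

**(F1)** Any regime with affine log-odds equals $p^{f,h}$ for some $f\in\mathcal F$ with $J(f)\le Ch^2$, whenever $h\le h_0$. The constants depend only on a bound for the coefficients.

**(F2)** Every linear regime is a pointwise limit of softmax regimes. Take $p_{t,a}\propto\exp(k^2s_{t,a}-ka)$ and let $k\to\infty$.

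**(F3)** The weight $\prod_tp_{t,A_t}$ of a softmax regime is an average of the weights of linear regimes. Add independent standard Gumbel variables to the $s_{t,a}/h$, take the argmax (McFadden, 1974), and rescale into $\mathcal F$.

**Lemma S.1.** Let $e_n$ be the supremum of $|\hat S_\delta(q,p)-S_\delta(q,p)|$ and $|\hat B_m(p)-B_m(p)|$ over $q\in\mathbb R$, $\delta>0$, $m$, and all softmax or linear $p$. Under Assumption 1, $Ee_n\le C_1n^{-1/2}$, where $C_1$ depends only on $K,T,M,\pi_{\min}$ and the dimensions.

*Proof.* By (F2), it suffices to treat softmax regimes. These depend continuously on their coefficients, so the supremum is measurable. Monotone transforms of affine functions form a VC-subgraph class (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18).

With $u_j=\sigma\{(s_{t,j}-s_{t,a})/h\}$, we have $p_{t,a}=\{1+\sum_{j\ne a}u_j/(1-u_j)\}^{-1}$. Its derivative in $u_j$ is $-p_{t,a}^2/(1-u_j)^2\in[-1,0]$. The summands are therefore bounded Lipschitz functions of a fixed number of members of VC-subgraph classes, and their uniform covering numbers are polynomial. The uniform entropy maximal inequality (ibid., Theorem 2.14.1) gives the bound. ∎

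**Lemma S.2.** Suppose Assumptions 1–3 hold.

(a) We have $B_m(\hat p)\le b_m+o_p(1)$, $S_\delta(\hat q,\hat p)\ge1-\tau-o_p(1)$ and $P(\hat q\le q_U-1)\to1$.

(b) If $\delta\to0$ in probability and a softmax or linear regime $p$ has $S(q,p)>1-\tau$ and all $B_m(p)<b_m$, then $\hat q\ge q-o_p(1)$.

*Proof.* By (F2), some softmax regime has all $B_m<b_m$. Represent it by (F1) and pair it with $q_L$. By Lemma S.1, its quadratic penalties vanish with probability tending to one, so $\hat{\mathcal L}(\hat q,\hat f)\ge q_L-o_p(1)$.

Each quadratic penalty at the estimator is therefore at most $q_U-q_L+o_p(1)$. Dividing by $\mu_j$ and applying Lemma S.1 proves the first two claims. The third follows from the interval condition.

For (b), we may assume that $p$ is softmax, by (F2), and that $q\ge q_L$. Fatou's lemma gives $\liminf_{\delta\to0}S_\delta(q,p)>1-\tau$, and in particular $q<q_U$. The same comparison at $(q,p)$ gives $\hat q\ge\hat{\mathcal L}(\hat q,\hat f)\ge q-o_p(1)$. ∎

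*Proof of Theorem 1.* Since $I(\hat d_t=a)\le K\hat p_{t,a}$ and $\psi_m\ge0$, (1) gives $B_m(\hat d)\le K^TB_m(\hat p)$. Apply Lemma S.2(a). ∎

## S.2 Mixtures of Softmax Rules

We begin with two treatments and one covariate. Let $\phi(x)=x/(1+x)$.

**Lemma S.3.** Let $\zeta\ge0$ be a bounded random variable, let $\kappa>0$ be random, and let $c>0$. If $E\phi(\zeta u^\kappa)=\phi(cu)$ for almost every $u\in(0,1)$, then $\zeta=c$ and $\kappa=1$ almost surely.

*Proof.* By continuity, the identity holds for every $u\in(0,1)$. Put $\zeta_1=\zeta I(\kappa=1)$.

*Step 1: First order.* Divide by $u$ and let $u\downarrow0$. Fatou's lemma shows that $P(\zeta>0,\kappa<1)=0$. Dominated convergence then gives $E\zeta_1=c$.

*Step 2: Second order.* Since $\phi(x)=x-x^2+x^3+O(x^4)$,
$$
E[\phi(\zeta u^\kappa);\kappa>1]=(E\zeta_1^2-c^2)u^2-(E\zeta_1^3-c^3)u^3+O(u^4).\tag{S.1}
$$
Dividing by $u^2$ and arguing as in Step 1 gives $P(\zeta>0,1<\kappa<2)=0$ and $E[\zeta;\kappa=2]=E\zeta_1^2-c^2$.

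*Step 3: Third order.* The left side of (S.1) is at least
$$
E[\phi(\zeta u^2);\kappa=2]=(E\zeta_1^2-c^2)u^2+O(u^4).
$$
Hence $E\zeta_1^3\le c^3=(E\zeta_1)^3$. Strict convexity of the cube on $[0,\infty)$ forces $\zeta_1=c$ almost surely. Since $c>0$, this also forces $\kappa=1$. ∎

We next compactify the rules at a fixed stage $t$, writing $x=\bar x_t$. Let $\mathbb B$ be the closed unit ball of affine functions of $x$. For $g\in\mathbb B$, put $[g]=g/(1-\|g\|)$. When $\|g\|=1$, this means $+\infty$, $0$ or $-\infty$ according to the sign of $g(x)$. The map $g\mapsto[g]$ is a homeomorphism from the open ball onto the affine functions.

Encode affine log-odds $\ell_2,\dots,\ell_K$, with $\ell_1=0$, by $\theta=(g_{ja})_{j\ne a}$, where $[g_{ja}]=\ell_j-\ell_a$. Let $\Theta_t$ be the closure of the set of codes in $\mathbb B^{K(K-1)}$. It is compact. For $\theta\in\Theta_t$, define
$$
\ell_a=[g_{a1}],\qquad p_a^\theta=\Big(1+\sum_{j\ne a}e^{[g_{ja}]}\Big)^{-1}.
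$$
If all $\ell_a$ are finite affine functions, then $\theta$ is their code.

Call $x$ *regular* for $\theta$ if $g_{ja}(x)\ne0$ whenever $\|g_{ja}\|=1$. Almost every $x$ is regular, and at a regular point each $[g_{ja}](x)$ is continuous at $\theta$. Passing to the limit from codes shows that, at regular points, $\sum_ap_a^\theta=1$, and $p_a^\theta=e^{\ell_a}p_1^\theta$ provided all $\ell_j<\infty$.

**Lemma S.4.** Suppose Assumption 4 holds. Let $\theta^0$ encode affine log-odds with linearly independent gradients, and let $\nu$ be a probability measure on $\Theta_t$. Suppose that, for some $w_0>0$,
$$
\int p_a^\theta(x)\,d\nu(\theta)=p_a^{\theta^0}(x)\quad\text{for all }a\text{ and almost every }x,\tag{S.2}
$$
and $\int p_1^\theta\,d\Lambda_t\ge w_0$ for $\nu$-almost every $\theta$. Then $\nu$ is the point mass at $\theta^0$.

*Proof.* Choose affine coordinates $x=(y_2,\dots,y_K,z)$ in which the log-odds of $\theta^0$ are $y_2,\dots,y_K$. Call $x$ *good* if every integer translate of $x$ satisfies (S.2) and is regular for $\nu$-almost every $\theta$. By Fubini's theorem, almost every $x$ is good. In particular, $1-p_1^{\theta^0}(x)$ takes arbitrarily small values at good points.

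*Step 1: Monotonicity of the components.* Let $\mathbf e$ be a negative unit coordinate vector in $y$, or a unit coordinate vector of either sign in $z$. Then $p_1^{\theta^0}$ is nondecreasing along $\mathbf e$. If $g_{a1}$ has positive slope along $\mathbf e$, then $p_1^\theta(x+k\mathbf e)\to0$ as $k\to\infty$. By (S.2) and Fatou's lemma, such $\theta$ have mass at most $1-p_1^{\theta^0}(x)$ for every good $x$. They therefore have mass zero.

Similarly, $1-p_1^\theta\ge\sigma(\ell_a)$ shows that the integral of $\sigma(\ell_a)$ over $\{\theta:g_{a1}\text{ is constant}\}$ is zero. Thus, almost surely, each $g_{a1}$ depends only on $y$ and is nondecreasing in each coordinate, and $\ell_a\equiv-\infty$ whenever $g_{a1}$ is constant.

*Step 2: A uniform bound on an orthant.* Choose $y_0\in\mathbb R$ with $\Lambda_t(\min_jy_j<y_0)\le w_0/2$. Since $p_1^\theta$ is nonincreasing in $y$,
$$
w_0\le\int p_1^\theta\,d\Lambda_t\le w_0/2+p_1^\theta(y_0,\dots,y_0).
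$$
Hence, almost surely, $e^{\ell_j}\le2/w_0$ for all $j$ on $O=\{\max_jy_j\le y_0\}$. If $\|g_{j1}\|=1$, this forces $g_{j1}\le0$ on $O$, and so $e^{\ell_j}=0$ in its interior.

*Step 3: Reduction to two treatments.* Fix $a\ge2$. Let $\mathbf e$ have entries $-1$ in the coordinates $y_j$, $j\ne a$, and $0$ elsewhere. Let $E_j=e^{\ell_j}$ if $\ell_j$ is finite affine and depends on $y_a$ alone, and let $E_j\equiv0$ otherwise. By Steps 1 and 2, $e^{\ell_j(x+k\mathbf e)}\to E_j(y_a)$ for $x$ in the interior of $O$.

If $x$ is also good, dominated convergence in (S.2) gives
$$
\int\frac{E_j(y_a)}{1+\sum_{i\ge2}E_i(y_a)}\,d\nu=\sigma(y_a)I(j=a),\qquad j\ge2 .
$$
Each $E_j$ is either everywhere positive or identically zero. Hence $E_j\equiv0$ almost surely for $j\ne a$, and $\int\phi\{E_a(y_a)\}\,d\nu=\sigma(y_a)$ for almost every $y_a<y_0$.

Put $u=e^{y_a-y_0}$. Then $E_a=\zeta u^\kappa$ with $0\le\zeta\le2/w_0$ and $\kappa>0$, where we set $\kappa=1$ if $\zeta=0$. Lemma S.3 with $c=e^{y_0}$ gives $\ell_a=y_a$ almost surely. This holds for every $a$, so $\theta=\theta^0$ almost surely. ∎

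**Lemma S.5.** Suppose Assumptions 1 and 4 hold. Let $\ell^0$ be nondegenerate, $\beta=W(\ell^0)$ and $\xi>0$. There are $\gamma\in(0,1]$ and a smooth $G$ with $|G|\le1$ such that $E^pG$ depends on a softmax regime only through its sequence log-odds. Writing it as $\Gamma(\ell)$,
$$
\Gamma(\ell^0)\ge\Gamma(\ell)+3\gamma\quad\text{whenever }W(\ell)\ge\beta/2\text{ and }\|\ell-\ell^0\|\ge\xi .
$$

*Proof.* *Step 1: An embedding.* On $\Theta=\prod_t\Theta_t$, define
$$
\Phi_{t,a}(\theta)=p_a^{\theta_t}\prod_{s<t}p_1^{\theta_s}\quad(a\ge2),\qquad W(\theta)=\int\prod_tp_1^{\theta_t}\,d\Lambda_T .
$$
By dominated convergence, $W$ is continuous, and $\Phi$ is a bounded continuous map into the Hilbert space $\mathbb H=\bigoplus_t\bigoplus_{a\ge2}L^2(\Lambda_t)$.

Let $\theta^0$ encode $\ell^0$. The set $\mathcal N$ of codes of those $\ell$ with $\|\ell-\ell^0\|<\xi$ is open in $\Theta$. Hence $\mathcal C=\{\theta\notin\mathcal N:W(\theta)\ge\beta/2\}$ is compact. The set of averages $\int\Phi\,d\nu$, over probability measures $\nu$ on $\mathcal C$, is then convex and weakly compact.

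*Step 2: The target is not an average.* Suppose $\Phi(\theta^0)=\int\Phi\,d\nu$ for such a $\nu$. We show by induction that $\theta_t=\theta_t^0$ almost surely.

If this holds at all earlier stages, cancel the positive factor $\prod_{s<t}p_1^{\theta_s^0}$. This gives (S.2) for $a\ge2$, and hence for $a=1$. Moreover, $\int p_1^{\theta_t}d\Lambda_t\ge W(\theta)\ge\beta/2$, so Lemma S.4 applies. It follows that $\nu$ is concentrated at $\theta^0\notin\mathcal C$, a contradiction.

*Step 3: Separation.* By the Hahn–Banach theorem, some $\mathbf G=(G_{t,a})\in\mathbb H$ satisfies
$$
\langle\mathbf G,\Phi(\theta^0)\rangle>\max_{\theta\in\mathcal C}\langle\mathbf G,\Phi(\theta)\rangle .
$$
Smooth compactly supported functions are dense in $L^2(\Lambda_t)$ and $\Phi$ is bounded. We may therefore take each $G_{t,a}$ of this kind, and rescale so that $|G_{t,a}|\le1$. Define
$$
G=\sum_{t=1}^T\sum_{a=2}^KI(A_1=\dots=A_{t-1}=1,\ A_t=a)\,G_{t,a}(\bar X_t).
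$$
The events are disjoint, so $|G|\le1$. By (1), $E^pG=\langle\mathbf G,\Phi(\theta)\rangle$ when $\theta$ encodes the sequence log-odds of $p$. ∎

## S.3 Proof of Theorem 2

Let $\beta=W(\ell^0)$, and take $G$ and $\gamma$ from Lemma S.5.

*Step 1: Comparison regimes.* Subtracting a common constant from all components of $\ell^0$ changes $\Gamma$ continuously, and changes $W$ continuously and strictly monotonically. Hence there is $\omega\in(0,\beta/4]$ such that, for each $w$ with $|w-\beta|\le2\omega$, some softmax regime $p_w$ satisfies
$$
W(p_w)=w,\qquad E^{p_w}G\ge\Gamma(\ell^0)-\gamma .
$$
We take $p_w$ to ignore past treatments and outcomes, so its coefficients are bounded uniformly in $w$. By (F1), $p_w=p^{f_w,h}$ with $J(f_w)\le C_2h^2$ for $h\le h_0$. Set $\eta_0=\omega/12$.

The function $\Psi_\delta$ is the survival function of $N$ plus independent logistic noise, so it is 1-Lipschitz. By continuity in $(q,\delta)$, including the limit $\delta=0$,
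$$
c_1=\inf\{\Psi_\delta(q-1)-\Psi_\delta(q):q\in[q_L,q_U],\ 0<\delta\le1\}\in(0,1).
$$
Put $c_2=rc_1\gamma/4$.

*Step 2: A deterministic implication.* Fix $\eta\in(0,\eta_0]$. Let $e_n(\eta)$ be the supremum in Lemma S.1 with population quantities computed under $P_\eta$, whatever law generated the data. Let $\mathcal E_n(\eta)=\{e_n(\eta)\le c_2\eta\}$. Let $\Omega_n(\eta)$ be the event that $h\le h_0$, $\delta\le1$, $\hat q\le q_U-1$, and
$$
\hat B(\hat p)\le b+r\omega,\qquad \hat b\ge b-r\omega/4,\qquad \varepsilon_n+C_2\lambda h^2<c_1\gamma\eta/2 .
$$
We claim that $\|\hat\ell-\ell^0\|<\xi$ on $\mathcal E_n(\eta)\cap\Omega_n(\eta)$.

Suppose not, and write $e=e_n(\eta)$. All population quantities in this step refer to $P_\eta$. We have $e/r\le\gamma\eta/4\le\omega/48$, so $W(\hat p)\le\beta+2\omega$. There are two cases.

If $W(\hat p)\ge\beta-\omega$, take $w=W(\hat p)-2e/r$. Then $\hat B(p_w)\le rw+e\le\hat B(\hat p)$. By Lemma S.5,
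$$
v(p_w)-v(\hat p)\ge2\gamma\eta-e/r\ge\gamma\eta .
$$

If $W(\hat p)<\beta-\omega$, take $w=\beta-\omega/2$. Then $\hat B(p_w)\le b-r\omega/2+e\le\hat b$, and
$$
v(p_w)-v(\hat p)\ge\omega/4-2\eta\ge\gamma\eta .
$$

In both cases, the risk penalty of $p_w$ is no larger than that of $\hat p$. Put $q'=\hat q+c_1\gamma\eta/2\le q_U$. By (3),
$$
\hat S_\delta(q',p_w)-\hat S_\delta(\hat q,\hat p)\ge c_1\gamma\eta-c_1\gamma\eta/2-2e\ge0,
$$
so the survival penalty is no larger either. Therefore
$$
\hat{\mathcal L}(q',f_w)-\hat{\mathcal L}(\hat q,\hat f)\ge c_1\gamma\eta/2-C_2\lambda h^2>\varepsilon_n ,
$$
which contradicts approximate maximization.

*Step 3: Proof of (i).* Let the data follow a law with the same propensities at total variation distance $\epsilon$ from $P_\eta$. The weighted summands lie in $[0,T\pi_{\min}^{-T}]$, so Lemma S.1 gives
$$
e_n(\eta)\le T\pi_{\min}^{-T}\epsilon+o_p(1).
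$$
For small $\epsilon$, Assumption 3 still holds and $\mathcal E_n(\eta)$ has probability tending to one. So does $\Omega_n(\eta)$, by Assumption 2 and Lemmas S.1 and S.2(a). Apply Step 2.

*Step 4: Proof of (ii).* Let $\eta_n=2C_1/(c_2\sqrt n)$, which is at most $\eta_0$ for large $n$. Markov's inequality gives $P_{\eta_n}\{\mathcal E_n(\eta_n)\}\ge1/2$.

Include the latent $R$ in each trajectory. Under $P_0$ its conditional variance is $3/16$, so the likelihood ratio $dP_{\eta_n}/dP_0$ of one trajectory has second moment at most $1+16\eta_n^2/3$. By the Cauchy–Schwarz inequality,
$$
P_0\{\mathcal E_n(\eta_n)\}\ge\tfrac14(1+16\eta_n^2/3)^{-n}\ge\tfrac14\exp\{-64C_1^2/(3c_2^2)\}.
$$
The additional rate condition and Lemmas S.1 and S.2(a) give $P_0\{\Omega_n(\eta_n)\}\to1$. Step 2 completes the proof. ∎

## S.4 Proof of Theorem 3

We first choose constant log-odds $c_{t,a}$ with share $\beta$.

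- For (i), take $p_{t,1}=\beta^{1/T}>1/K$ and divide the remaining probability equally. Then all $c_{t,a}<0$.
- For (ii), take positive probabilities with $\prod_tp_{t,1}=\beta$ and $p_{1,1}<1/2<p_{1,2}$. This is possible because $\beta<1/2$, and it gives $c_{1,2}>0$.

For $\kappa>0$, let
$$
\ell^0_{t,a}=c_{t,a}+\kappa x_{1,a-1}+u(\kappa),
$$
where $u(\kappa)$ is the unique constant giving $W(\ell^0)=\beta$. These log-odds are nondegenerate. The share is jointly continuous in $(\kappa,u)$ and strictly decreasing in $u$, so $u(\kappa)\to0$ as $\kappa\to0$. For small $\kappa$, we therefore have
$$
\Lambda_T(\ell^0_{t,a}<0\text{ for all }t,a)>1-\xi/2\ \text{ in (i)},\qquad \Lambda_1(\ell^0_{1,2}>0)>1-\xi/2\ \text{ in (ii)}.
$$
By Fatou's lemma, both probabilities are lower semicontinuous in the coefficients. The inequalities thus persist on a ball around $\ell^0$.

When $\hat\ell$ lies in that ball, $W(\hat d)>1-\xi/2$ in (i) and $W(\hat d)<\xi/2$ in (ii). Apply Theorem 2 with the radius of the ball, and use $B=rW$. By (1), a sufficiently small total variation perturbation changes $W$ and $B/r$ by at most $\xi/2$, uniformly over regimes. ∎

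## S.5 Proof of Theorem 4

For every regime $p$, (1) gives
$$
S_\delta(q,p)\le S(q_\dagger,p)+\pi_{\min}^{-T}E\big[\sigma\{(U-q)/\delta\}I(U<q_\dagger)\big].\tag{S.3}
$$
The last term tends to zero when $\delta\to0$ and $\liminf q\ge q_\dagger$.

*Proof of (i).* Lemma S.2(b) gives $\hat q\ge q_\dagger-o_p(1)$. Together with Lemma S.2(a) and (S.3), this gives $L(\hat p)\le o_p(1)$.

A linear regime with $\rho=0$ has the same trajectory law as $d^*$, so $L\ge0$ on all linear regimes. For each $\xi>0$, there is therefore $c_\xi>0$ with $\rho\le\xi+L/c_\xi$ on linear regimes. By (F3), this inequality extends to softmax regimes. Hence $\rho(\hat p)=o_p(1)$.

Along a trajectory of $d^*$, if $\prod_t\hat p_{t,A_t}>1/2$, then $\hat d$ agrees with $d^*$ at every stage. Markov's inequality gives $\rho(\hat d)\le2\rho(\hat p)$. The trajectory laws of $\hat d$ and $d^*$ differ by at most $\rho(\hat d)$ in total variation. Finally, $d^*$ is feasible, and $S(q_\dagger,d^*)\ge1-\tau$ because there is no atom at $q_\dagger$. This proves (4).

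*Proof of (ii).* Fix $q<q_\dagger$ and a linear regime $d$, with scores $s_{t,a}$, such that $S(q,d)>1-\tau$ and all $B_m(d)<b_m$. For small $h$, the class $\mathcal F$ contains a score with the same differences as $s_{t,a}/2-a\sqrt h$. Its weights $p^\pm_{t,a}$ converge pointwise to $I(d_t=a)$ as $h\to0$.

By dominated convergence, the supremum over $h\le h_1$ of the error in the product weight has expectation tending to zero as $h_1\to0$. The sample mean of this error is therefore $o_p(1)$, even for data-dependent $h$.

Pair this score with the threshold $\max(q,q_L)$. Its quadratic penalties vanish with probability tending to one, and $\lambda J=o_p(1)$. Since $q<q_\dagger$ was arbitrary, the comparison in Lemma S.2 gives
$$
\hat q\ge q_\dagger-o_p(1),\qquad \hat B_m(\hat p^+)\le b_m+o_p(1),\qquad \hat S_\delta(\hat q,\hat p^-)\ge1-\tau-o_p(1).
$$
If $a=\hat d_t$, then $\hat p^+_{t,a}\ge(1+Kh)^{-1}$. Otherwise, $\hat p^-_{t,a}\le h$. Consequently,
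$$
\hat B_m(\hat d)\le(1+Kh)^T\hat B_m(\hat p^+),\qquad \hat S_\delta(\hat q,\hat d)\ge\hat S_\delta(\hat q,\hat p^-)-h\pi_{\min}^{-T}.
$$
Lemma S.1 and (S.3) now give (4). ∎

## S.6 Proof of Proposition 1

The softmax is the case $F=\sigma$. Facts (F1) and (F2) and Lemmas S.1 and S.2 hold for general $F$ by the same arguments, with affine indices in place of log-odds. Assumption 3 holds because $1-\bar b<1/2<b$.

Write $p_1=F([g])$ with $g(x)=c+wx\in\mathbb B$. Both $W$ and $B$ are continuous on the compact set $\mathbb B$. The risk contrast
$$
\Delta(x)=\sigma(x+1)-\sigma(x-1)=\frac{\sinh1}{\cosh1+\cosh x}
$$
is strictly decreasing in $|x|$. We have $B=1-\bar b+E(\Delta p_1)$, and $b=1-\bar b+\beta E\Delta$ for a unique $\beta\in(1/2,1)$.

*Step 1: Only the constant rule $p_1\equiv\beta$ has $W\ge\beta$ and $B\le b$.* Let $\bar p(x)=\{p_1(x)+p_1(-x)\}/2$. If $c\le0$, then $\bar p\le1/2$, so $W<\beta$.

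If $c>0$ and $w\ne0$, then $\bar p$ is nonincreasing in $|x|$ and is not almost surely constant. For $\|g\|<1$, this follows from $F'(c'+u)<F'(c'-u)$ for $c',u>0$. For $\|g\|=1$, it follows from $\bar p=\{1+I(|wx|<c)\}/2$ almost everywhere. Thus $\mathrm{Cov}\{\Delta(X),\bar p(X)\}>0$, so $E(\Delta p_1)>W\,E\Delta$. In this case $W\ge\beta$ implies $B>b$.

Only $w=0$ remains, and then the two inequalities force $p_1\equiv\beta$.

*Step 2: Convergence.* The survival formula in (3) holds with $v=W$. Let $q_\beta$ be the quantile attained at share $\beta$. Applying Lemma S.2(b) to constant rules with shares increasing to $\beta$ gives $\hat q\ge q_\beta-o_p(1)$. Lemma S.2(a) and the survival formula then give $W(\hat p)\ge\beta-o_p(1)$ and $B(\hat p)\le b+o_p(1)$.

By compactness and Step 1, the fitted $g$ converges in probability to the constant with $F([g])=\beta$. This constant is positive because $\beta>1/2$. Hence $W(\hat d)\to1$ and $B(\hat d)\to\bar b$ in probability. ∎
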